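\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ham}{ham}

\title{A Private Approximation of Any Statistic of a Subsamplable Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Mahpud and Sheffet showed that if a random subsample of size $m$ approximates the second moment matrix of a dataset, then the matrix can be approximated privately from a number of records linear in $m$. We prove that this principle holds for \emph{every} statistic, with values in \emph{any} metric space. Suppose that records are $B$ bits long and that the statistic of a random $m$-subsample has error at most $\alpha$ with probability $2/3$. For each integer $k\ge1$ we give an $\epsilon$-differentially private algorithm with error $(2k+1)\alpha$ that needs $O(m^{1+1/k}B/\epsilon)$ records. In particular, $O(mB/\epsilon)$ records give error $O(\alpha\log m)$, and this many are necessary for any approximation factor. The dimension of the output plays no role. Hence in every estimation problem with a metric loss, pure privacy multiplies the sample size by at most $O(B/\epsilon)$, up to a logarithmic factor in the error. We apply this to release counts with relative error under pure privacy, and to approximate all moments of all projections of an arbitrary dataset after trimming a nearly optimal number of points. The algorithm is not computationally efficient.
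\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question in private data analysis is how much additional data privacy requires. If a quantity can be estimated from $m$ random records, how many records are needed to estimate it under \emph{differential privacy} (DP)~\cite{DMNS06}? The question is usually answered one problem at a time, and the answer usually depends on the number of parameters being estimated.

Mahpud and Sheffet~\cite{MS25} studied it for the second moment matrix of points in $\R^d$. They assumed that the input is \emph{subsamplable}, meaning that $m$ random records approximate the matrix spectrally. They showed that $\tilde O(m\sqrt{d/\rho})$ records then give a constant-factor approximation under $\rho$-zero-concentrated DP (zCDP). This bound is linear in $m$, and its overhead depends on the dimension of a single record.

Their algorithm relies on the linear algebra of second moments, but their assumption makes sense for any statistic: a higher moment, a density estimate, a clustering, or the predictions of a trained model. We show that the assumption alone suffices. Whatever the statistic, the overhead of privacy is at most the length of one record.

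\paragraph{Subsamplability Assumption.} Records come from a universe $\X$ with $|\X|\le 2^B$, where $B\ge 1$ is an integer. An input is a tuple $X\in\X^n$. A \emph{sample} is a multiset of $m$ elements of $\X$, and $\Sam$ is the set of all samples. A \emph{subsample} of $X$ consists of the records at $m$ uniformly random positions. The positions may be drawn with replacement or, if $m\le n$, without it. Section~\ref{sec:technical} applies to either convention.

A \emph{statistic} is any function $f:\Sam\to\Y$, where $(\Y,\dist)$ is a metric space. We allow distinct points to have distance $0$ or $\infty$.

\begin{definition}[$(m,\alpha,\beta)$-subsamplability]
\label{def:sub}
An input $X$ is \emph{$(m,\alpha,\beta)$-subsamplable for $f$} if there is a point $y\in\Y$ such that a subsample $S$ of $X$ satisfies
\[ \Pr[\dist(f(S),y)\le\alpha]\ge 1-\beta. \]
Any such $y$ is called a \emph{center} of $X$.
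\end{definition}

Typically the center is the value of the statistic on the whole input, or on the population from which the input was drawn. We fix $\beta=1/3$ throughout. Nothing is assumed about the continuity or sensitivity of $f$, and $\Y$ need not have a linear structure, a dimension or a notion of volume.

\paragraph{Contributions.} We start from a \emph{baseline}, which runs the exponential mechanism over all samples and obtains error $3\alpha$ from $O(m^2B/\epsilon)$ records. It pays for $m$ twice: there are up to $2^{mB}$ candidates, and one record changes the score of a candidate by up to $m/n$. We know of no earlier bound at this level of generality that is subquadratic in $m$ and polynomial in $B$. Our main result removes the second factor of $m$.

\begin{theorem*}[see Theorem~\ref{thm:main}]
For every statistic $f$, every $\alpha\ge0$ and every integer $k\ge1$ there is an $\epsilon$-DP algorithm with the following guarantee. If
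\[ n\ \ge\ \frac{200\,m}{\epsilon}\left(m^{1/k}B+\log\frac1\xi\right) \]
and $X$ is $(m,\alpha,1/3)$-subsamplable for $f$, then with probability at least $1-\xi$ the output is within $(2k+1)\alpha$ of every center of $X$.
\end{theorem*}

Taking $k=\Theta(\log m)$ gives $n=O(m(B+\log(1/\xi))/\epsilon)$. This is optimal up to a constant, whatever approximation factor one allows (Theorem~\ref{thm:lower}). When the subsampling error decays polynomially in $m$, the factor $2k+1$ can be removed by enlarging $m$ by a polylogarithmic factor.

The reason to expect such a bound is that changing $t$ records changes only about $tm/n$ entries of a subsample. Few different answers are therefore within reach of any input. To exploit this with the exponential mechanism, one would like a measure on $\Y$ under which nearby balls have comparable mass, and a general metric space has none. We work with the dual problem instead. By the minimax theorem, it suffices to show that \emph{every prior over subsamplable inputs can be reweighted, by the exponential of a low-sensitivity function, so that one answer is accurate for most of its mass}.

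We reweight an input according to how well a fixed code compresses its subsamples, and we choose the code that makes the total weight largest. Optimality of the code forces an expansion property. If a noticeable set of inputs had its subsamples in a very small set, then shortening the codewords of that set would give a better code. Expansion in turn makes the reweighted mass of a ball in $\Y$ grow very quickly with its radius, and after $k$ steps one ball is heavy enough.

We give three applications.
\begin{itemize}
\item \emph{Every estimation problem.} Any estimator that has error $\alpha$ from $m$ i.i.d.\ records can be replaced by an $\epsilon$-DP estimator with error $O(\alpha\log m)$ from $O(mB/\epsilon)$ records. The new estimator also tolerates a $1/(12m)$ fraction of arbitrary outliers (Theorem~\ref{thm:stat}).
\item \emph{Counting queries.} For a family of VC dimension $V$, a single $\epsilon$-DP synthetic dataset reports every count $a$ with error $2\sqrt{a\Delta}+\Delta$, where $\Delta=O(VB\log^3 n/\epsilon)$ (Theorem~\ref{thm:counts}).
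\item \emph{All moments of any input.} For an arbitrary dataset in $\{-R,\dots,R\}^d$, one $\epsilon$-DP summary approximates every moment in every direction to a factor $1-\gamma$, up to trimming $\tilde O(d^2\log R/(\gamma\epsilon))$ points in that direction. For constant $\gamma$ this number is optimal up to logarithmic factors (Theorems~\ref{thm:moments} and~\ref{thm:momentlower}).
\end{itemize}

Our results concern sample complexity only. No theorem this general can come with a polynomial-time algorithm if one-way functions and indistinguishability obfuscation exist, because the hard counting queries of~\cite[Theorem 1.1]{KMUZ16} are a special case. Two questions remain open. We do not know whether $\tilde O(mB/\epsilon)$ records always give a \emph{constant} approximation factor. We also do not know whether $B$ can be replaced by $\sqrt B$ under zCDP or approximate DP, which would be essentially the best possible~\cite{BUV14}. For second moments under zCDP, the algorithm of~\cite{MS25} remains faster than ours and has a better dependence on $d$.

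\paragraph{Organization.} Section~\ref{sec:preliminaries} collects notation and standard facts. Section~\ref{subsec:baseline} gives the baseline and Section~\ref{subsec:codes} introduces the codes. The algorithm and main theorem are stated in Section~\ref{subsec:main} and analyzed in Section~\ref{subsec:analysis}. Section~\ref{sec:applications} contains the applications, and Appendix~\ref{app:lower} the lower bounds.

\paragraph{Related Work.} The standard way to privatize a subsamplable statistic is subsample-and-aggregate~\cite{NRS07}, which evaluates $f$ on disjoint blocks and combines the results privately. The number of blocks is dictated by the geometry of $\Y$. The frameworks of~\cite{AL22,TCKMS22} filter the block outputs in a general space, but need a noise distribution designed for that space. The reductions from privacy to robustness in~\cite{AUZ23,HKMN23} depend on volume ratios in $\Y$. Recent work on black-box and monotone statistics~\cite{LRSS25,BLMS26} concentrates on real-valued functions and on the number of evaluations.

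Bounds in terms of the universe rather than the output go back to Blum, Ligett and Roth~\cite{BLR13}, whose mechanism our baseline follows. They answer counting queries of VC dimension $V$ with additive error $\gamma$ from $\tilde O(VB/(\epsilon\gamma^3))$ records. For finite families of linear queries, the optimal dependence $\gamma^{-2}$ under pure DP was obtained by Nikolov~\cite{Nik23} for average error and recently by Fitzsimons~\cite{Fit26} for maximum error. Our theorem yields this dependence, up to logarithms, without using linearity. Ghazi et al.~\cite{PREM25} obtained relative error with polylogarithmic additive error under approximate DP. For general query families under pure DP, the additive errors we are aware of grow polynomially with $n$. In the geometric setting, Mahpud, Omer and Sheffet~\cite{MOS26} followed~\cite{MS25} with a private approximation of the John ellipsoid.

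Several ingredients of our proof have precedents. Minimax and linear programming arguments for pure DP appear in~\cite{FX15,KOV16,AMSY24}. Smoothing by infimal convolution is used to extend private algorithms in~\cite{BCSZ18}. Lemma~\ref{lem:expansion} is a small-set expansion inequality of the type that accompanies hypercontractivity~\cite{AG76}. The trade-off between $2k+1$ and $m^{1+1/k}$ comes from growing balls, as in sparse graph partitions~\cite{Awe85}. The step we believe to be new is obtaining the expansion, for an arbitrary prior, from a low-sensitivity reweighting.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notations.} We write $\log$ for the base-$2$ logarithm. The law of a subsample $S$ of $X$ is $P_X$, and $\E_X$ denotes expectation under it. For samples $S,S'$, let $\ham(S,S')$ be the least number of single-element replacements that turn $S$ into $S'$. A function $g:\Sam\to\R$ is \emph{$L$-Lipschitz} if $|g(S)-g(S')|\le L\ham(S,S')$ for all $S,S'$. Two inputs are \emph{neighbors} if they differ in one position. The \emph{sensitivity} of $h:\X^n\to\R$ is its largest change between neighbors.

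\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(X)\in T]\le e^\epsilon\Pr[\mathcal A(X')\in T]$ for all neighbors $X,X'$ and all events $T$.
\end{definition}

For inputs that differ in $t$ positions, the same inequality holds with $e^{\epsilon t}$. This is called group privacy.

\begin{fact}[Exponential mechanism~\cite{MT07}]
\label{fact:em}
Let $w$ be a probability vector on a finite set $J$, chosen independently of the input, and let each $h_j:\X^n\to\R$ have sensitivity at most $s$. Outputting $j\in J$ with probability proportional to $w(j)2^{h_j(X)}$ is $(2s\ln2)$-DP.
\end{fact}

\begin{fact}[Minimax theorem]
\label{fact:minimax}
Let $M$ be a finite real matrix. Suppose that for every probability vector $\pi$ on the rows, some column $j$ has $\sum_i\pi(i)M_{ij}\ge0$. Then there is a probability vector $w$ on the columns with $\sum_jw(j)M_{ij}\ge0$ for every row $i$.
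\end{fact}

The next claim lists everything that the main proof uses about subsampling.

\begin{claim}
\label{clm:basic}
Let $\ell=2B+1$.
\begin{enumerate}
\item $|\Sam|\le2^{mB}$, and $\sum_{S\in\Sam}2^{-\ell\ham(S,S')}\le2$ for every $S'\in\Sam$.
\item If $g$ is $L$-Lipschitz, then $X\mapsto\E_X[g(S)]$ has sensitivity at most $Lm/n$.
\end{enumerate}
\end{claim}

\begin{proof}
There are at most $|\X|^m$ multisets of size $m$. A replacement in a multiset is specified by the value removed and the value added. So at most $2^{2Bj}$ samples lie at distance $j$ from $S'$, and the sum is at most $\sum_{j\ge0}2^{-j}=2$.

For the second item, subsample two neighbors at the same positions. The distance between the two subsamples is at most the number of times the differing position is drawn, which has expectation $m/n$.
\end{proof}

\section{Technical Analysis}
\label{sec:technical}

Fix $f$, $m$, $n$ and $\alpha$. Let $\G\subseteq\X^n$ be the set of all inputs that are $(m,\alpha,1/3)$-subsamplable for $f$. This set is determined by public information.

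\subsection{Baseline}
\label{subsec:baseline}

The following is a direct use of the exponential mechanism, recorded for comparison.

\begin{theorem}
If $n\ge\frac{6m}{\epsilon}(mB+\log(1/\xi))$, then there is an $\epsilon$-DP algorithm that on each $X\in\G$, with probability at least $1-\xi$, outputs a sample $Z$ such that $f(Z)$ is within $3\alpha$ of every center of $X$.
\end{theorem}

\begin{proof}
Let $q_Z(X)=P_X\{S:\dist(f(S),f(Z))\le2\alpha\}$, and output $Z\in\Sam$ with probability proportional to $\exp(\frac{\epsilon n}{2m}q_Z(X))$. Indicator functions are $1$-Lipschitz, so privacy follows from Claim~\ref{clm:basic} and Fact~\ref{fact:em}. Any sample whose value is within $\alpha$ of a center has $q_Z(X)\ge2/3$. Hence the probability of an output with $q_Z(X)\le1/3$ is at most $2^{mB}e^{-\epsilon n/(6m)}\le\xi$. If $q_Z(X)>1/3$ and $y$ is a center, then some $f(S)$ is within $2\alpha$ of $f(Z)$ and within $\alpha$ of $y$.
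\end{proof}

\subsection{Smooth Codes}
\label{subsec:codes}

Our algorithm attaches to each candidate sample a model of what subsamples look like. The model is a table of codeword lengths that obeys Kraft's inequality and changes slowly from one sample to the next.

\begin{definition}
A \emph{smooth code} is an $\ell$-Lipschitz function $c:\Sam\to\{0,1,\dots,mB+1\}$ with $\sum_{S\in\Sam}2^{-c(S)}\le1$. For $A\subseteq\Sam$ we write $p_c(A)=\sum_{S\in A}2^{-c(S)}$.
\end{definition}

There are finitely many smooth codes, and the constant function $mB$ is one of them. In an ordinary code, one can shorten all codewords of a set $A$ by about $\log(1/p_c(A))$ while lengthening the others by a constant. The same is true of smooth codes.

\begin{claim}
\label{clm:shorten}
For every smooth code $c$ and every nonempty $A\subseteq\Sam$ there is a smooth code $c'$ such that
\[ c'(S)\ \le\ c(S)+4-\one[S\in A]\cdot\log\frac1{p_c(A)}\qquad\text{for all }S\in\Sam. \]
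\end{claim}

\begin{proof}
Let $t=\lfloor\log(1/p_c(A))\rfloor$ and $a(S)=c(S)+3-t\cdot\one[S\in A]$. Then
\[ \sum_S2^{-a(S)}\le\tfrac18\left(2^tp_c(A)+1\right)\le\tfrac14. \]
Define
\[ a'(S)=\min_{S'\in\Sam}\{a(S')+\ell\ham(S,S')\},\qquad c'(S)=\min\{a'(S),\,mB+1\}. \]
The function $c'$ is integer-valued, and it is $\ell$-Lipschitz because it is a minimum of $\ell$-Lipschitz functions. By Claim~\ref{clm:basic},
\[ \sum_S2^{-c'(S)}\ \le\ \sum_{S'}2^{-a(S')}\sum_S2^{-\ell\ham(S,S')}+|\Sam|\,2^{-mB-1}\ \le\ \tfrac12+\tfrac12. \]
This also forces $c'\ge0$, so $c'$ is a smooth code. The claimed inequality follows from $c'\le a$ and $t\ge\log(1/p_c(A))-1$.
\end{proof}

\subsection{Main Algorithm and Theorem}
\label{subsec:main}

The theorem has one more parameter than its statement in the introduction, which improves the bound when $f$ happens to be robust. For an integer $1\le r\le m$ let
\[ \omega(r)=\max\{\dist(f(S),f(S')):\ \ham(S,S')<r\}. \]
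Since $\omega(1)=0$ for every $f$, the choice $r=1$ gives the theorem of the introduction.

\begin{definition}
\label{def:fit}
Fix $k$ and $r$. The \emph{disagreement} of a sample $S$ with a sample $Z$ is
\[ \varphi_Z(S)=\min\Big\{r,\ \min\{\ham(S,S'):\ \dist(f(S'),f(Z))\le2k\alpha\}\Big\}. \]
We say that $Z$ \emph{misses} the input $X$ if $\E_X[\varphi_Z(S)]\ge2r/3$.
\end{definition}

The function $\varphi_Z$ is $1$-Lipschitz. For $r=1$ it is the indicator of the event $\dist(f(S),f(Z))>2k\alpha$.

Algorithm~\ref{alg:main} is an exponential mechanism whose candidates are pairs of a code and a sample. A pair scores well if the code compresses the subsamples of the input and the sample agrees with them. The prior weights of the candidates solve a finite linear program that does not involve the data.

\begin{algorithm}[ht]
\caption{DP Estimation of a Subsamplable Statistic}
\label{alg:main}
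\textbf{Input:} $X\in\X^n$. Public parameters: $f,m,\alpha$, integers $k\ge1$ and $1\le r\le m$, failure probability $\xi$.
\begin{algorithmic}[1]
\STATE Set $\mu\gets(m/r)^{1/k}$, \ $\Lambda\gets8\mu$, \ $\Gamma\gets120\mu B+3\log(1/\xi)$.
\STATE For each smooth code $c$ and each $Z\in\Sam$, define a score on $\X^n$ by
\[ h_{c,Z}(X')=-\E_{X'}[\Lambda\, c(S)+\Gamma\,\varphi_Z(S)]. \]
\STATE Without reading $X$, find a probability vector $w$ on the pairs $(c,Z)$ such that
\begin{equation}
\label{eq:lp}
\sum_{c,Z}w(c,Z)\,2^{h_{c,Z}(X')}\big(\xi-\one[Z\text{ misses }X']\big)\ \ge\ 0\qquad\text{for all }X'\in\G.
\end{equation}
\STATE Draw $(c,Z)$ with probability proportional to $w(c,Z)\,2^{h_{c,Z}(X)}$.
\STATE \textbf{return} $Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $f$ be any statistic. Fix $\alpha\ge0$, $\epsilon>0$, $\xi\in(0,1)$ and integers $k\ge1$, $1\le r\le m$. Then the system~\eqref{eq:lp} is feasible. If moreover
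\[ n\ \ge\ \frac{200\,m}{\epsilon}\left(\Big(\frac mr\Big)^{1/k}B+\log\frac1\xi\right), \]
then Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item It is $\epsilon$-DP on all of $\X^n$.
\item If $X$ is $(m,\alpha,1/3)$-subsamplable for $f$, then with probability at least $1-\xi$ the output $Z$ satisfies
\[ \dist(f(Z),y)\le(2k+1)\alpha+\omega(r)\qquad\text{for every center $y$ of $X$.} \]
\end{enumerate}
\end{theorem}

\subsection{Algorithm's Analysis}
\label{subsec:analysis}

The main task is to show that~\eqref{eq:lp} is feasible. We first check that it asks for the right thing.

\begin{claim}
\label{clm:accurate}
If $Z$ does not miss $X\in\G$, then $\dist(f(Z),y)\le(2k+1)\alpha+\omega(r)$ for every center $y$ of $X$.
\end{claim}

\begin{proof}
The samples with $\dist(f(S),y)\le\alpha$ have probability at least $2/3$, while $\E_X[\varphi_Z(S)]<2r/3$. So one such sample $S$ has $\varphi_Z(S)<r$. Then there is $S'$ with $\ham(S,S')<r$ and $\dist(f(S'),f(Z))\le2k\alpha$. Apply the triangle inequality along $y,f(S),f(S'),f(Z)$.
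\end{proof}

In view of Fact~\ref{fact:minimax}, we now fix an arbitrary probability vector $\pi$ on $\G$ and look for a single good pair $(c,Z)$. Let $c$ be a smooth code that maximizes
\[ \Phi(c)=\sum_{X\in\G}\pi(X)\,2^{-\Lambda\E_X[c(S)]}, \]
and define the reweighted prior
\[ \nu(X)=\frac{\pi(X)\,2^{-\Lambda\E_X[c(S)]}}{\Phi(c)}. \]
The code $c$ and the probability vector $\nu$ stay fixed through Lemma~\ref{lem:response}. The first lemma says that, under $\nu$, very few inputs put a constant fraction of their subsamples in any given small set.

\begin{lemma}
\label{lem:expansion}
For every nonempty $A\subseteq\Sam$,
\[ \nu\{X:\ P_X(A)\ge1/4\}\ \le\ 2^{4\Lambda}\,p_c(A)^{\Lambda/4}. \]
\end{lemma}

\begin{proof}
Let $c'$ be given by Claim~\ref{clm:shorten}. Taking expectations in that claim, every $X$ satisfies
\[ \E_X[c'(S)]\le\E_X[c(S)]+4-P_X(A)\log\frac1{p_c(A)}. \]
Since $c$ maximizes $\Phi$ and $p_c(A)\le1$,
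\[ 1\ \ge\ \frac{\Phi(c')}{\Phi(c)}\ \ge\ 2^{-4\Lambda}\sum_X\nu(X)\,p_c(A)^{-\Lambda P_X(A)}\ \ge\ 2^{-4\Lambda}\,p_c(A)^{-\Lambda/4}\,\nu\{X:P_X(A)\ge1/4\}. \qedhere \]
\end{proof}

We want to apply this lemma repeatedly, passing from inputs to their subsamples and back. A third of the subsamples of an input may be far from its center, so we first discard those and prune what remains.

Fix a center $y_X$ for each $X\in\G$. Form a bipartite graph on $\G$ and $\Sam$ in which $X$ and $S$ are joined when $\nu(X)P_X(S)>0$ and $\dist(f(S),y_X)\le\alpha$. Give this edge the weight $\nu(X)P_X(S)$. The \emph{degree} of a vertex in a subgraph is the total weight of its edges in that subgraph. The degree of an input $X$ is never more than $\nu(X)$.

\begin{claim}
\label{clm:core}
The graph has an induced subgraph of total weight at least $1/6$ in which every input $X$ has degree at least $\nu(X)/4$ and every sample $S$ has degree at least $2^{-c(S)}/4$.
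\end{claim}

\begin{proof}
By subsamplability, the total weight is initially at least $2/3$. As long as some vertex has degree below its threshold, delete it. Each deletion removes less weight than the threshold of the deleted vertex. The thresholds of all vertices sum to at most $1/4+1/4$, so weight at least $2/3-1/2$ remains.
\end{proof}

We call this subgraph the \emph{core}. Balls in the core grow quickly, which gives the key lemma.

\begin{lemma}
\label{lem:ball}
There is a sample $Z$ such that
\[ \nu\{X:\ \dist(y_X,f(Z))\le(2k-1)\alpha\}\ \ge\ 2^{-40r\mu B}. \]
\end{lemma}

\begin{proof}
All degrees and adjacencies in this proof refer to the core. Let $Z$ be a sample of largest degree. Its degree is at least $\frac16\,2^{-mB}$. Let $U_1$ be the set of inputs adjacent to $Z$. Given $U_j$, let $A_j$ be the set of samples adjacent to some input of $U_j$, and let $U_{j+1}$ be the set of inputs adjacent to some sample of $A_j$. All these sets are nonempty. An input $X\in U_j$ is joined to $Z$ by a walk of $2j-1$ edges, so
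\[ \dist(y_X,f(Z))\le(2j-1)\alpha. \]
It therefore suffices to bound $L_k$, where $L_j=\log(1/\nu(U_j))$.

Since $\nu(U_1)$ is at least the degree of $Z$, we have $L_1\le mB+3$. Next fix $j\ge1$. Every edge at an input $X\in U_j$ ends in $A_j$. Hence $\nu(X)P_X(A_j)\ge\deg(X)\ge\nu(X)/4$, that is, $P_X(A_j)\ge1/4$. By Lemma~\ref{lem:expansion},
\begin{equation}
\label{eq:down}
\nu(U_j)\le2^{4\Lambda}\,p_c(A_j)^{\Lambda/4}.
\end{equation}
Every edge at a sample of $A_j$ ends in $U_{j+1}$. Hence
\begin{equation}
\label{eq:up}
p_c(A_j)\le4\sum_{S\in A_j}\deg(S)\le4\sum_{X\in U_{j+1}}\deg(X)\le4\,\nu(U_{j+1}).
\end{equation}
Substituting~\eqref{eq:up} into~\eqref{eq:down} and taking logarithms gives $-L_j\le4\Lambda+\frac\Lambda4(2-L_{j+1})$. As $\Lambda=8\mu$, this reads
\[ L_{j+1}\le\frac{L_j}{2\mu}+18. \]
We unroll the recurrence, using $\mu\ge1$ and $\mu^k=m/r$:
\[ L_k\ \le\ \frac{mB+3}{(2\mu)^{k-1}}+36\ \le\ r\mu B+39\ \le\ 40r\mu B. \qedhere \]
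\end{proof}

The second term of the score is strong enough to turn a ball of this mass into almost all of the mass.

\begin{lemma}
\label{lem:response}
The code $c$ and the sample $Z$ of Lemma~\ref{lem:ball} satisfy
\[ \sum_{X\in\G}\pi(X)\,2^{h_{c,Z}(X)}\big(\xi-\one[Z\text{ misses }X]\big)\ \ge\ 0. \]
\end{lemma}

\begin{proof}
Dividing by $\Phi(c)$, we have to show that
\begin{equation}
\label{eq:goal}
\sum_{X:\ Z\text{ misses }X}\nu(X)\,2^{-\Gamma\E_X[\varphi_Z(S)]}\ \le\ \xi\sum_{X\in\G}\nu(X)\,2^{-\Gamma\E_X[\varphi_Z(S)]}.
\end{equation}
By Definition~\ref{def:fit}, the left side is at most $2^{-2\Gamma r/3}$.

If $\dist(y_X,f(Z))\le(2k-1)\alpha$, then with probability at least $2/3$ a subsample of $X$ has $\dist(f(S),f(Z))\le2k\alpha$ and hence $\varphi_Z(S)=0$. For such $X$ we get $\E_X[\varphi_Z(S)]\le r/3$. By Lemma~\ref{lem:ball}, the right side of~\eqref{eq:goal} is at least $\xi\,2^{-40r\mu B-\Gamma r/3}$. Inequality~\eqref{eq:goal} follows, because $\Gamma r/3=40r\mu B+r\log(1/\xi)$ and $r\ge1$.
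\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Feasibility.} If $\G$ is empty, there are no constraints. Otherwise consider the matrix with rows $X\in\G$, columns $(c,Z)$ and entries $2^{h_{c,Z}(X)}(\xi-\one[Z\text{ misses }X])$. Since $\pi$ was arbitrary, Lemma~\ref{lem:response} verifies the hypothesis of Fact~\ref{fact:minimax}. The conclusion of that fact is~\eqref{eq:lp}.

\textbf{Privacy.} The function $\Lambda c+\Gamma\varphi_Z$ is $(\Lambda\ell+\Gamma)$-Lipschitz, and $\ell\le3B$. By Claim~\ref{clm:basic}, every score has sensitivity at most
\[ s=\frac mn\big(144\mu B+3\log(1/\xi)\big) \]
on all of $\X^n$. Since $288\ln2<200$, the assumption on $n$ gives $2s\ln2\le\epsilon$. The vector $w$ does not depend on the input, so Fact~\ref{fact:em} applies.

\textbf{Utility.} Let $X\in\G$. Divide the constraint~\eqref{eq:lp} for $X$ by $\sum_{c,Z}w(c,Z)2^{h_{c,Z}(X)}$. It then says that the output misses $X$ with probability at most $\xi$. Claim~\ref{clm:accurate} completes the proof.
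\end{proof}

\section{Applications: Estimators, Counts and Moments}
\label{sec:applications}

In this section $\epsilon\le1$ and $n\ge2$, and $C$ denotes a sufficiently large absolute constant.

\subsection{Distributional Input with Outliers}

Let $\mathcal D$ range over any family of distributions on $\X$, and let $\theta(\mathcal D)\in\Y$ be any parameter. We use the following concentration bound.

\begin{fact}[Hoeffding~\cite{Hoe63}, Section 5]
\label{fact:hoeffding}
Let $U$ be the average of a symmetric $[0,1]$-valued function over all $m$-element subsets of $n$ i.i.d.\ records. Then $\Pr[U\ge\E U+t]\le\exp(-2\lfloor n/m\rfloor t^2)$ for $t>0$.
\end{fact}

\begin{theorem}
\label{thm:stat}
Suppose that some estimator $\hat\theta$, possibly randomized and not private, takes $m$ i.i.d.\ records from any $\mathcal D$ in the family and is within $\alpha$ of $\theta(\mathcal D)$ with probability at least $9/10$. Let $k\ge1$ be an integer and let
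\[ n\ge\frac{200\,m}{\epsilon}\left(m^{1/k}B+\log\frac1\xi\right). \]
Then there is an $\epsilon$-DP estimator that takes $n$ i.i.d.\ records from any $\mathcal D$ in the family and is within $(4k+2)\alpha$ of $\theta(\mathcal D)$ with probability at least $1-2\xi$. This holds even if an adversary sees the records and replaces up to $n/(12m)$ of them.
\end{theorem}

\begin{proof}
We first turn $\hat\theta$ into a statistic. For a sample $S$, let $\kappa_S$ be the law of $\hat\theta$ on a uniformly random ordering of $S$. If some closed ball of radius $\alpha$ has $\kappa_S$-mass greater than $1/2$, let $f(S)$ be the center of one such ball. Otherwise let $f(S)$ be arbitrary.

Let $S$ consist of $m$ i.i.d.\ records from $\mathcal D$. By Markov's inequality, with probability at least $4/5$ the ball of radius $\alpha$ around $\theta(\mathcal D)$ has $\kappa_S$-mass greater than $1/2$. Two such balls intersect, so in this case $\dist(f(S),\theta(\mathcal D))\le2\alpha$.

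Now draw $n$ records and subsample without replacement. Let $U$ be the fraction of $m$-element subsets $S$ with $\dist(f(S),\theta(\mathcal D))>2\alpha$. Then $\E U\le1/5$, and Fact~\ref{fact:hoeffding} gives
\[ \Pr[U>1/4]\le\exp(-\lfloor n/m\rfloor/200)\le\xi. \]
A subsample contains a replaced record with probability at most $1/12$. So if $U\le1/4$, the corrupted input is $(m,2\alpha,1/3)$-subsamplable with center $\theta(\mathcal D)$. Apply Theorem~\ref{thm:main} with $r=1$ and output $f(Z)$.
\end{proof}

Let $\mathcal R(n)$ be the minimax error, at confidence $9/10$, from $n$ records. Let $\mathcal R_\epsilon(n)$ be the same quantity for $\epsilon$-DP estimators. Taking $k=\lceil\log n\rceil$, we get for every estimation problem and all $n\ge CB/\epsilon$ that
\[ \mathcal R(n)\ \le\ \mathcal R_\epsilon(n)\ \le\ O(\log n)\cdot\mathcal R\Big(\Big\lfloor\frac{\epsilon n}{CB}\Big\rfloor\Big). \]

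The theorem also covers continuous models that can be discretized. For example, suppose that all distributions in the family have $L$-Lipschitz densities on $[0,1]^d$, with $L\ge1$, and that the estimator succeeds with probability $19/20$. Keep only the cell of each record in a grid of side at most $1/(10mL\sqrt d)$, and let $\hat\theta$ redraw each record uniformly in its cell. This changes the law of $m$ records by at most $1/20$ in total variation. So Theorem~\ref{thm:stat} applies with $B=O(d\log(2mLd))$, whatever parameter is being estimated.

\subsection{Counting Queries on an Arbitrary Input}

For some metrics \emph{every} input is subsamplable, and Theorem~\ref{thm:main} then needs no assumption on the data. From here on we subsample with replacement. For $H\subseteq\X$, let $X(H)$ and $S(H)$ be the fractions of the records of $X$ and of $S$ that lie in $H$.

\begin{fact}
\label{fact:vc}
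Let $\HH$ be a family of subsets of $\X$ with VC dimension at most $V$, where $V\ge1$. Let $S$ be a subsample of any input $X$. Each of the following holds with probability at least $2/3$, simultaneously for all $H\in\HH$.
\begin{enumerate}
\item $|S(H)-X(H)|\le2\sqrt{\max\{S(H),X(H)\}\cdot(V\ln(2m+1)+\ln24)/m}$. This is the relative deviation bound of Vapnik and Chervonenkis, \cite[Theorem 5.1]{BBL05}, combined with Sauer's lemma.
\item $|S(H)-X(H)|\le C_0\sqrt{V/m}$, for an absolute constant $C_0\ge1$~\cite{Tal94}.
\end{enumerate}
\end{fact}

\begin{theorem}
\label{thm:counts}
Let $\HH$ be as above. For each of the following guarantees there is an $\epsilon$-DP algorithm that, on every $X\in\X^n$, outputs a synthetic dataset $Z$ meeting the guarantee with probability at least $1-\xi$.
\begin{enumerate}
\item With $\Delta=CV(B+\log(1/\xi))\log^3n/\epsilon$,
\[ \big|\sqrt{Z(H)}-\sqrt{X(H)}\big|\le\sqrt{\Delta/n}\qquad\text{for all }H\in\HH. \]
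In particular, $|Z(H)-X(H)|\le\gamma X(H)+\frac{2\Delta}{\gamma n}$ for all $H\in\HH$ and all $\gamma\in(0,1]$.
\item For a given $\gamma\in(0,1/2]$, $|Z(H)-X(H)|\le\gamma$ for all $H\in\HH$, provided that
\[ n\ge\frac{CV(B+\log(1/\xi))\log^2(1/\gamma)}{\epsilon\gamma^2}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, let $m=\lfloor\epsilon n/(400(B+\log(1/\xi)))\rfloor$. If $m=0$, then $\Delta\ge n$ and any fixed output will do. Otherwise let $f(S)=(\sqrt{S(H)})_{H\in\HH}$, with the $\ell_\infty$ metric. We have $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$ unless $a=b=0$. So by Fact~\ref{fact:vc}, every $X$ is $(m,\alpha,1/3)$-subsamplable with center $(\sqrt{X(H)})_H$, where
\[ \alpha=2\sqrt{(V\ln(2m+1)+\ln24)/m}. \]
Take $r=1$ and $k=\lceil\log n\rceil$. Then $m^{1/k}\le2$, so Theorem~\ref{thm:main} applies. The squared error is $(2k+1)^2\alpha^2=O(V\log^3n/m)$, which is at most $\Delta/n$. Finally,
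\[ |Z(H)-X(H)|\le2\sqrt{X(H)\Delta/n}+\Delta/n\le\gamma X(H)+2\Delta/(\gamma n). \]

For the second item, let $k$ be the least positive integer with $(2k+2)2^{-k}\le\gamma$, and let $\alpha=2^{-k}$. Minimality gives $1/\alpha\le4k/\gamma=O(\log(1/\gamma)/\gamma)$. Let $f(S)=(S(H))_{H\in\HH}$ with the $\ell_\infty$ metric, $m=\lceil C_0^2V/\alpha^2\rceil$ and $r=\lceil\alpha m\rceil$. By Fact~\ref{fact:vc}, every $X$ is $(m,\alpha,1/3)$-subsamplable with center $(X(H))_H$. Moreover $\omega(r)\le(r-1)/m\le\alpha$ and $(m/r)^{1/k}\le2$. Theorem~\ref{thm:main} gives error $(2k+2)\alpha\le\gamma$ once $n\ge400m(B+\log(1/\xi))/\epsilon$.
\end{proof}

\subsection{Moments of Every Order}

We return to the setting of~\cite{MS25}. Let $\X=\{-R,\dots,R\}^d$ for an integer $R\ge2$, so that $B=O(d\log R)$. For $p>0$ and $u\in\R^d$ let
\[ M_p^X(u)=\frac1n\sum_{i=1}^n|\langle x_i,u\rangle|^p, \]
and define $M_p^S$ in the same way for a sample $S$. For $p=2$ this is the quadratic form of the second moment matrix.

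\begin{corollary}
Fix $p>0$, $\alpha\le1/2$ and an integer $k\ge1$, and let $n\ge\frac{Cm}{\epsilon}(m^{1/k}d\log R+\log(1/\xi))$. There is an $\epsilon$-DP algorithm with the following guarantee. Suppose that a subsample of $X$ satisfies $(1-\alpha)M_p^X\le M_p^S\le(1+\alpha)M_p^X$ on all of $\R^d$ with probability at least $2/3$. Then with probability at least $1-\xi$ the output $Z$ satisfies
\[ e^{-(4k+2)\alpha}M_p^X\ \le\ M_p^Z\ \le\ e^{(4k+2)\alpha}M_p^X\qquad\text{on all of }\R^d. \]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r=1$ to $f(S)=M_p^S$ and $\dist(F,G)=\inf\{t\ge0:e^{-t}G\le F\le e^tG\}$. Since $e^{-2\alpha}\le1-\alpha$ and $1+\alpha\le e^{2\alpha}$, the input is $(m,2\alpha,1/3)$-subsamplable with center $M_p^X$.
\end{proof}

Without subsamplability, a few records may dominate a moment, and a private algorithm must be allowed to ignore them. Let $M_{p,K}^X(u)$ be the value of $M_p^X(u)$ after the $K$ largest terms of the sum are replaced by zero (all terms, if $K\ge n$). Which terms are trimmed depends on $u$.

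\begin{theorem}
\label{thm:moments}
There is an $\epsilon$-DP algorithm that, on every $X\in\X^n$, outputs functions $(\widehat M_p)_{p>0}$ such that the following holds with probability at least $1-\xi$. For all $p>0$, $u\in\R^d$ and $\gamma\in(0,1)$,
\begin{equation}
\label{eq:moments}
(1-\gamma)\,M^X_{p,K}(u)\ \le\ \widehat M_p(u)\ \le\ M_p^X(u),
\end{equation}
where $K=O\big(d\,(d\log R+\log(1/\xi))\log^3n/(\gamma\epsilon)\big)$.
\end{theorem}

\begin{proof}
The sets $H_{u,t}=\{x:|\langle x,u\rangle|>t\}$ are unions of two halfspaces, so they have VC dimension $O(d)$. Let $Z$ and $\Delta$ be given by the first item of Theorem~\ref{thm:counts}, and let $\eta=\sqrt{\Delta/n}$. Writing $z_+=\max\{z,0\}$, output
\[ \widehat M_p(u)=\int_0^\infty pt^{p-1}\Big(\sqrt{Z(H_{u,t})}-\eta\Big)_+^2\,dt. \]
This is a function of $Z$ alone, so it is private.

Assume that $Z$ meets its guarantee. Fix $u$ and $t$, and let $s=X(H_{u,t})$. Then
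\[ (1-\gamma)\big(s-4\eta^2/\gamma\big)_+\ \le\ (\sqrt s-2\eta)_+^2\ \le\ \Big(\sqrt{Z(H_{u,t})}-\eta\Big)_+^2\ \le\ s. \]
The first inequality is trivial if $\sqrt s<2\eta$. Otherwise it follows from the identity
\[ (a-b)^2-(1-\gamma)(a^2-b^2/\gamma)=(\gamma a-b)^2/\gamma \]
with $a=\sqrt s$ and $b=2\eta$.

Let $K=\lceil4\Delta/\gamma\rceil$, so that $4\eta^2/\gamma\le K/n$. After trimming, the fraction of the values $|\langle x_i,u\rangle|$ that exceed $t$ is $(s-K/n)_+$. Integrating against $pt^{p-1}\,dt$ therefore turns $(s-K/n)_+$ into $M^X_{p,K}(u)$ and $s$ into $M^X_p(u)$. This proves~\eqref{eq:moments}.
\end{proof}

Theorem~\ref{thm:momentlower} shows that order $d^2\log R/\epsilon$ points must be trimmed even if one asks for the second moment alone. So for this type of guarantee, at constant $\gamma$, all moments together cost only a polylogarithmic factor more than the second.

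\appendix

\section{Lower Bounds}
\label{app:lower}

Both proofs are packing arguments in the style of~\cite{HT10}. The first uses $\alpha=0$, so it applies to every approximation factor.

\begin{theorem}
\label{thm:lower}
Let $m\ge2$, $B\ge1$, $\epsilon\le1/2$ and $\xi\le1/4$. There is a statistic $f$ on $B$-bit records with the following property. Any $\epsilon$-DP algorithm that outputs the center of every $(m,0,1/3)$-subsamplable input with probability at least $1-\xi$ needs
\[ n=\Omega\left(\frac m\epsilon\Big(B+\log\frac1\xi\Big)\right). \]
\end{theorem}

\begin{proof}
Let $\X=\Y=\{0,\dots,2^B-1\}$ with the discrete metric, and let $f(S)=\max S$. Put $t=\lceil2n/m\rceil\le n$. For $a\in\X$, let $X^a$ consist of $t$ copies of $a$ followed by $n-t$ zeros. A subsample avoids the first $t$ positions with probability at most $(1-t/n)^m\le e^{-2}$. So $X^a$ is $(m,0,1/3)$-subsamplable with center $a$.

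By group privacy, on input $X^0$ each $a\ne0$ is output with probability at least $(1-\xi)e^{-\epsilon t}$. All these outputs are wrong, so $(2^B-1)(1-\xi)e^{-\epsilon t}\le\xi$. That is,
\[ \Big\lceil\frac{2n}m\Big\rceil\ \ge\ \frac1\epsilon\ln\frac{(2^B-1)(1-\xi)}{\xi}. \]
The right side exceeds $2$ and is $\Omega((B+\log(1/\xi))/\epsilon)$.
\end{proof}

\begin{theorem}
\label{thm:momentlower}
Let $d\ge8$, $R\ge d^3$, $n\ge2d$ and $\epsilon\le1$, and fix any $p>0$ and $\gamma\in(0,1)$. Suppose that on every input an $\epsilon$-DP algorithm outputs, with probability at least $1/2$, a function $\widehat M_p$ satisfying~\eqref{eq:moments} for all $u$. Then $K=\Omega(\min\{n,\ d^2\log R/\epsilon\})$.
\end{theorem}

\begin{proof}
Let $h=\lfloor d/2\rfloor$. If $2(K+h)>n$, then $K\ge n/4$. So assume that $2(K+h)\le n$.

Choose a prime $q$ with $2h<q<4h$. For $j=1,\dots,2h$, let $a_j\in\{0,\dots,q-1\}^h$ be the vector $(1,j,\dots,j^{h-1})$ reduced modulo $q$. Any $h$ of these vectors are linearly independent modulo $q$, and hence over $\R$.

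For each matrix $T\in\{0,\dots,\lfloor R/d^2\rfloor\}^{h\times h}$, consider the $2h$ points $(a_j,Ta_j)$, padded with a zero if $d$ is odd. They lie in $\X$, and their span $W_T$ determines $T$. Let $X^T$ contain $g=\lceil(K+1)/h\rceil$ copies of each point, with all remaining records equal to $0$. It has $2hg\le2(K+h)$ nonzero records.

Suppose that~\eqref{eq:moments} holds for $X^T$. If $u\perp W_T$, then $\widehat M_p(u)=0$. Otherwise $u$ is orthogonal to at most $h-1$ of the $2h$ points. Then more than $K$ records have a nonzero projection on $u$, and so $\widehat M_p(u)>0$. Thus the zero set of $\widehat M_p$ determines $T$, and the sets of successful outputs for different matrices are disjoint.

There are at least $(R/d^2)^{h^2}\ge R^{h^2/3}$ matrices. Group privacy, relative to the all-zero input, gives
\[ R^{h^2/3}\cdot\tfrac12\,e^{-2\epsilon(K+h)}\le1. \]
Hence $K\ge\frac{1}{2\epsilon}\big(\frac{h^2}{3}\ln R-\ln2\big)-h=\Omega(d^2\log R/\epsilon)$.
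\end{proof}

\end{document}
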